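# Sharp maximum-norm exponents for singular complex symmetric grid Laplacians and the parameterized SHSS method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods for $(W+iT)x=b$ exploit the fact that $W+iT$ behaves like the real matrix $W+T$ in the energy norm. We determine how far this fails in the maximum norm. We consider scaled nearest-neighbour Laplacians on the periodic grid with $N^d$ points, $d\ge3$, whose weights have bounded contrast and arguments in $[-\theta,\theta]$, where $0<\theta<\pi/2$. The pseudoinverse, which is bounded for real weights, has worst-case growth exponent exactly $(d-2)\sin^2(\theta/2)$. The contrast of the examples is independent of $N$, but depends on how closely this exponent is approached. For $\theta<\pi/4$ and small shifts, we find the corresponding exponent for the whole pointwise convergence curve of the parameterized single-step HSS (P-SHSS) method. We also show that every rational Krylov method built from unshifted real solves needs at least order $\log N$ solves for pointwise accuracy in the worst case. As a by-product, the integrability exponent $pd/(d-2)$ for solutions of $p$-elliptic equations is optimal for every $p\ge2$.

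*Keywords:* Complex linear systems; Maximum principle; Semi-convergence; Preconditioning; $p$-ellipticity

## 1. Introduction

We study the singular linear system
$$Ax\equiv(W+iT)x=b, \tag{1.1}$$
where $W$ and $T$ are graph Laplacians with nonnegative weights. Such systems describe resistor–capacitor networks and discretized diffusion equations with a complex coefficient.

Many iterative methods reduce complex symmetric systems to real symmetric ones. Examples are the real-valued method of Axelsson and Kucherov [1], the MHSS and PMHSS methods of Bai, Benzi and Chen [2,3], and the P-SHSS method of Zeng and Ma [4]. In the singular case, Chen and Liu [5] analyzed the MHSS method. Li and Ma [6] proved semi-convergence of the P-SHSS method, recommended a shift tending to zero, and tested the method on two pairs of Laplacians.

The mesh-independent rates available for such methods are statements about eigenvalues or energy norms. They do not tell us whether the complex problem is as benign as the real one entry by entry. For real, uniformly elliptic weights, the scaled grid Laplacian has a pseudoinverse that is bounded in the maximum norm, as follows from [7]. For complex weights the maximum principle fails: Epstein [8] constructed resistor–capacitor networks with voltage gain above one. Green functions and recurrence of complex networks are studied in [9,10]. Equivalence of norms limits the possible delay of an iteration to a logarithmic number of steps (compare [11]), but does not show that a delay occurs.

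The closest earlier results concern differential equations. Unbounded solutions of elliptic equations with complex matrix coefficients were found by Maz'ya, Nazarov and Plamenevskii [12] for $d\ge5$, and by Frehse [13] for $d\ge3$. In the positive direction, Dindoš and Pipher [14] proved local $L^q$ integrability for $q<pd/(d-2)$ under the $p$-ellipticity condition of [15,16]. Frehse's example shows that this range is optimal for $p=2$; see [17]. We are not aware of an earlier proof of optimality for $p>2$, or of sharp bounds on grids.

In this paper we show that, on periodic grids with $N^d$ points, $d\ge3$, and for weights of bounded contrast in a sector of half-angle $\theta$, the pointwise behaviour is governed by
$$\gamma(\theta)=(d-2)\sin^2(\theta/2). \tag{1.2}$$
This number is the worst-case growth exponent of the pseudoinverse (Theorem 3.1). It is also the critical decay exponent for nonzero solutions of the homogeneous equation on $\mathbb Z^d$ (Theorem 3.2). From it we derive the pointwise convergence curve of the P-SHSS method for $\theta<\pi/4$ and small shifts (Theorem 4.1). We then prove that no choice of unshifted real solves or Krylov acceleration restores mesh independence (Theorem 4.2). The upper bound in Theorem 3.1 adapts the argument of [14]. The main work lies in the lower bounds.

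Section 2 describes the setting and the P-SHSS method. Section 3 treats the coefficient matrix, and Section 4 treats the iterative methods. Section 5 contains concluding remarks.

## 2. The P-SHSS method on periodic grids

Throughout, $d\ge3$. Give each nearest-neighbour edge $e=(y,y')$ of $\mathbb Z_N^d$ a weight $c_e=h_e+is_e$, independent of orientation, and put
$$(L_cx)(y)=N^2\sum_{y'\sim y}c_{yy'}\,\bigl(x(y)-x(y')\bigr).$$
For $0<\theta<\pi/2$ and a contrast $\Lambda\ge1$, we write $c\in\mathcal W(\theta,\Lambda)$ if
$$1\le h_e\le\Lambda,\qquad |s_e|\le h_e\tan\theta\qquad\text{for all }e.$$
The same notation is used on $\mathbb Z^d$. For such weights, the null spaces of $L_c$ and $L_c^*$ consist of the constants. Hence $L_c^\dagger$ inverts $L_c$ on vectors of mean zero.

Let $\partial_ex=x(y')-x(y)$ and $\nabla_e=N\partial_e$. We use the normalized quantities
$$\|x\|_q^q=N^{-d}\sum_y|x(y)|^q,\quad \|\nabla x\|_2^2=N^{-d}\sum_e|\nabla_ex|^2,\quad \langle x,x'\rangle=N^{-d}\sum_yx(y)x'(y).$$
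Thus $\langle L_cx,x'\rangle=N^{-d}\sum_ec_e\nabla_ex\,\nabla_ex'$. The maximum norm and its induced matrix norm are denoted by $\|\cdot\|_\infty$. Constants $C$ never depend on $N$. With $2^*=2d/(d-2)$, the discrete Poincaré and Sobolev inequalities read
$$\|x-\langle x,1\rangle\|_2\le C\|\nabla x\|_2,\qquad \|x\|_{2^*}\le C(\|\nabla x\|_2+\|x\|_2). \tag{2.1}$$

Suppose that $W$ and $T$ are Laplacians on this grid, and let $\omega>0$. Multiplying (1.1) by $\omega-i$ gives
$$L_cx\equiv(H+iS)x=f, \tag{2.2}$$
where $H=L_h=\omega W+T$, $S=L_s=\omega T-W$ and $f=(\omega-i)b$. For $\omega=1$ we always have $|s_e|\le h_e$. Conversely, if $\theta\le\pi/4$, every $c\in\mathcal W(\theta,\Lambda)$ arises from a system (1.1), with $\omega=1$, $W=(H-S)/2$ and $T=(H+S)/2$.

We call $f$ *admissible* if it has mean zero and $\|f\|_\infty\le1$, and we write $x_*=L_c^\dagger f$.

**Algorithm 2.1** (*The P-SHSS method* [4,6]). Given $\alpha>0$ and $x^{(0)}=0$, compute
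$$(\alpha I+H)x^{(k+1)}=(\alpha I-iS)x^{(k)}+f,\qquad k=0,1,2,\dots.$$

In the norm induced by $\alpha I+H$, each step multiplies the error by at most $\tan\theta+C\alpha$, independently of $N$. In the maximum norm, the energy estimate and (2.1) give only $\|L_c^\dagger\|_\infty\le CN^{(d-2)/2}$.

## 3. Maximum-norm analysis of the coefficient matrix

We begin with the upper bound. Its two-point inequality is of the type used in [18].

**Lemma 3.1.** *If $c\in\mathcal W(\theta,\Lambda)$ and $\varepsilon>0$, then $\|L_c^\dagger\|_\infty\le CN^{\gamma(\theta)+\varepsilon}$, where $C=C(d,\theta,\Lambda,\varepsilon)$.*

**Proof.** Fix $p>2$ with $p\sin^2(\theta/2)<1$, and let $F(z)=|z|^{p-2}z$. Then $F_z=\frac p2|z|^{p-2}$ and $|F_{\bar z}|=(\frac p2-1)|z|^{p-2}$. Integration along $z_t=z_0+t(z_1-z_0)$ gives
$$\begin{aligned}\operatorname{Re}\Bigl[c_e(z_1-z_0)\overline{(F(z_1)-F(z_0))}\Bigr]&\ge\Bigl(1-p\sin^2\frac\theta2\Bigr)|z_1-z_0|^2\int_0^1|z_t|^{p-2}dt\\&\ge\frac4{p^2}\Bigl(1-p\sin^2\frac\theta2\Bigr)\bigl(|z_1|^{p/2}-|z_0|^{p/2}\bigr)^2.\end{aligned}$$

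Let $x=L_c^\dagger f$ with $f$ admissible. Testing (2.2) with $\bar x$ gives $\|x\|_2\le C$. Testing with $\overline{F(x)}$ gives $\|\nabla|x|^{p/2}\|_2^2\le C\|x\|_p^{p-1}$. By (2.1),
$$\|x\|_q\le C(1+\|x\|_p),\qquad q=\frac{pd}{d-2}.$$
Since $2<p<q$, interpolation yields $\|x\|_q\le C$. Therefore $\|x\|_\infty\le N^{d/q}\|x\|_q\le CN^{(d-2)/p}$. Now take $1/p$ close to $\sin^2(\theta/2)$. ∎

For the lower bound, we first construct a decaying solution of a differential equation. The medium conducts mainly along two families of spirals, one with phase $\theta$ and the other with phase $-\theta$. We write $Du$ for the gradient in $\mathbb R^d$.

**Lemma 3.2.** *Let $0<\theta<\pi/2$ and $0<a<\gamma(\theta)$. There are smooth, real symmetric, uniformly positive definite matrix fields $\sigma_\pm$ on $\mathbb R^d$, and a smooth function $u$ with $Du\ne0$ everywhere, such that*
$$\operatorname{div}(\sigma Du)=0,\qquad \sigma=e^{i\theta}\sigma_++e^{-i\theta}\sigma_-.$$
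*For $|\xi|\ge3$, the fields $\sigma_\pm$ are homogeneous of degree zero and $u(\xi)=(\xi_1+i\xi_2)|\xi|^{-1-a}$.*

**Proof.** Write $a=\gamma(\theta_1)$ with $0<\theta_1<\theta$. Put $d'=d-2$ and $\beta=\frac{d'}2\sin\theta_1$. Then
$$\beta^2=a(d'-a),\qquad d'-2a=d'\cos\theta_1,\qquad a/\beta=\tan(\theta_1/2).$$
Let $r=|\xi|$, $\xi^\perp=(-\xi_2,\xi_1,0,\dots,0)^\top$ and $V_\pm=\xi\mp\beta\xi^\perp$.

Choose a smooth nonincreasing function $\kappa(r)$ that equals $1$ on $[0,1]$ and $-a$ on $[2,\infty)$. Choose a smooth function $m(r)\ge0$ that equals $2$ near $0$ and vanishes on $[3,\infty)$. Define positive functions $\varphi$ and $\mu$ by
$$r\varphi'/\varphi=\kappa-1,\qquad r\mu'/\mu=m-2,$$
normalized so that $\varphi=r^{-1-a}$ and $\mu=r^{-2}$ for $r\ge3$. Both are constant near $0$.

Set $u=(\xi_1+i\xi_2)\varphi(r)$. Then $\xi\cdot Du=\kappa u$ and $\xi^\perp\cdot Du=iu$. Thus $Du\neq0$ where $u\ne0$. Where $u=0$, we have $Du=\varphi\,(1,i,0,\dots,0)^\top\ne0$.

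Since $\operatorname{div}V_\pm=d$,
$$\operatorname{div}(\mu V_\pm V_\pm^\top Du)=\mu\bigl[(\kappa\mp i\beta)(d'+m+\kappa\mp i\beta)+r\kappa'\bigr]u.$$
Multiply by $e^{\pm i\theta}$ and add. The result is $2\mu\Gamma u$, where
$$\Gamma=\bigl[(\kappa^2+d'\kappa-\beta^2)\cos\theta+\beta(2\kappa+d')\sin\theta\bigr]+m(\kappa\cos\theta+\beta\sin\theta)+r\kappa'\cos\theta.$$
The square bracket increases with $\kappa$ on $[-a,1]$. At $\kappa=-a$ it equals $\Gamma_0=\beta d'\sin(\theta-\theta_1)>0$. The coefficient of $m$ is at least $\beta\sin\theta-a\cos\theta>0$. Taking $m$ large on $[1,2]$ therefore ensures that $\Gamma\ge\Gamma_0$ everywhere.

Finally, $\Delta u=\psi(r)u$, where $\psi$ is real and smooth, vanishes for $r\le1$, and is a multiple of $r^{-2}$ for $r\ge2$. For small $\varepsilon>0$, the function $q=\mu\Gamma/\cos\theta+\varepsilon\psi$ is positive. Define
$$\sigma_\pm=\varepsilon I+\mu V_\pm V_\pm^\top+q\,\xi^\perp(\xi^\perp)^\top.$$
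Since $\operatorname{div}(q\,\xi^\perp(\xi^\perp)^\top Du)=-qu$, we obtain
$$\operatorname{div}(\sigma Du)=2\bigl(\mu\Gamma+(\varepsilon\psi-q)\cos\theta\bigr)u=0.\qquad∎$$

Two more lemmas are needed to turn $u$ into an exact solution on the lattice. The first is a form of the Motzkin–Wasow decomposition. Let $\mathcal V_\ell$ contain one vector from each pair $\pm v$ of nonzero integer vectors with $|v|_\infty\le\ell$.

**Lemma 3.3** (cf. [19]). *Let $\mathcal K$ be a compact set of real symmetric positive definite $d\times d$ matrices. For some $\ell$, there are smooth positive functions $\lambda_v$ near $\mathcal K$ such that $X=\sum_{v\in\mathcal V_\ell}\lambda_v(X)vv^\top$.*

**Proof.** The convex cones generated by $\{vv^\top:v\in\mathcal V_\ell\}$ increase with $\ell$, and their union is dense in the positive semi-definite cone. Hence one of them contains $\mathcal K$ in its interior. An interior point has a representation in which all coefficients are positive, and this representation extends affinely to a neighbourhood. A partition of unity completes the proof. ∎

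**Lemma 3.4.** *For every $\ell\ge1$, there are an integer $K$ and a partition of $\mathbb Z^d$ into connected sets $B_\xi$, $\xi\in\mathbb Z^d$, with the following properties. Each $B_\xi$ lies within a uniformly bounded distance of $K\xi$. If $0<|\xi-\xi'|_\infty\le\ell$, some lattice edge joins $B_\xi$ to $B_{\xi'}$.*

**Proof.** Put $K=2(2\ell+1)^d$. For $0\le j<K/2$, let $Y_j$ consist of the points whose first three coordinates modulo $K$ have one of the forms
$$(*,2j,0),\qquad(2j,*,1),\qquad(2j+1,2j+1,*),$$
where $*$ is arbitrary. These sets are disjoint. The part of $Y_j$ in a cell $K\xi+\{0,\dots,K-1\}^d$ is connected, and it is adjacent to the parts of $Y_j$ in the neighbouring cells. Moreover, $Y_j$ and $Y_{j'}$ are adjacent in every cell, at $(2j',2j,0)$ and $(2j',2j,1)$.

Let $j(\xi)$ number the residue classes of $\xi$ modulo $2\ell+1$. Let $B_\xi$ be the part of $Y_{j(\xi)}$ in the cells with indices $\xi'$ satisfying $|\xi'-\xi|_\infty\le\ell$. These sets are connected, disjoint and adjacent as required. Finally, add each remaining vertex to the set containing a neighbour that is one step closer to $\bigcup_jY_j$. ∎

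**Lemma 3.5.** *Let $0<\theta<\pi/2$ and $0<a<\gamma(\theta)$. There are $\Lambda$, weights $c\in\mathcal W(\theta,\Lambda)$ on $\mathbb Z^d$, and a function $U\not\equiv0$ such that*
$$\sum_{y'\sim y}c_{yy'}\bigl(U(y)-U(y')\bigr)=0,\qquad |U(y)|\le C(1+|y|)^{-a}\qquad(y\in\mathbb Z^d). \tag{3.1}$$

**Proof.** A *flow* is an antisymmetric complex function on oriented edges. We construct $U$ together with a flow of zero divergence, and then define the weights as ratios of flow to potential difference.

Choose $\theta'<\theta$ with $a<\gamma(\theta')$, and apply Lemma 3.2 with $\theta'$. Apply Lemma 3.3 to the set of values of $\sigma_\pm$, and put
$$c_v(\xi)=e^{i\theta'}\lambda_v(\sigma_+(\xi))+e^{-i\theta'}\lambda_v(\sigma_-(\xi)).$$
Then $\sigma=\sum_vc_vvv^\top$ and $|\arg c_v|\le\theta'$, and $|c_v|$ lies between positive constants.

Let $\delta>0$ be small. After replacing $u(\xi)$ and $\sigma_\pm(\xi)$ by $u(\xi/R)$ and $\sigma_\pm(\xi/R)$ with $R$ large, we have
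$$|D^2u|\le\delta g,\qquad |D\sigma_\pm|\le\delta,\qquad\text{where }g=|Du|>0.$$
All implied constants below are independent of $\delta$. Over bounded distances, $g$ changes by a factor $1+O(\delta)$. We may therefore write $g$ for its value at a chosen endpoint of the edge under discussion.

*Step 1: a coarse graph.* Join $\xi\in\mathbb Z^d$ to $\xi+v$ for every $v\in\mathcal V_\ell$. Call such an edge *steep* if $|\partial_eu|\ge g/(4\sqrt d)$.

Points at bounded distance are joined by a steep path of bounded length. It suffices to check this for $\xi$ and $\xi+e_j$. If $|D_ju(\xi)|\ge g/(2\sqrt d)$, the edge between them is steep. Otherwise, choose $l$ with $|D_lu(\xi)|\ge g/\sqrt d$ and use the two steps $e_l$ and $e_j-e_l$.

*Step 2: an exact flow on the coarse graph.* On $e=(\xi,\xi+v)$, put $J^0_e=c_v(\xi)\partial_eu$. For each $v$, fix a monotone lattice path from $0$ to $v$, and send $J_e^0$ along its translate by $\xi$. This produces a nearest-neighbour flow $J^1$ with the same divergence as $J^0$.

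The edge $(\xi,\xi+e_j)$ lies on $|v_j|$ translates of the path, each traversing it with the sign of $v_j$. Hence
$$J^1_{(\xi,\xi+e_j)}=\sum_vv_j\,c_v(\xi)\,v\cdot Du(\xi)+O(\delta g)=(\sigma Du)_j(\xi)+O(\delta g).$$
Let $J^2_{(\xi,\xi+e_j)}$ be the flux of $\sigma Du$ through the common face of the unit cubes centred at $\xi$ and $\xi+e_j$. Then $J^2$ has zero divergence and $J^2-J^1=O(\delta g)$. In particular, $J^0+(J^2-J^1)$ has zero divergence.

Delete all coarse edges with $|\partial_eu|<\delta g$. On these edges $J^0=O(\delta g)$. Reroute their currents $J^0$, and all of $J^2-J^1$, along the steep paths of Step 1. Each steep edge receives a bounded number of contributions. We obtain a flow $J$ of zero divergence on the retained edges, with
$$|\partial_eu|\ge\delta g,\qquad J_e/\partial_eu=c_v(\xi)+O(\delta). \tag{3.2}$$

*Step 3: nearest-neighbour weights.* Take the sets $B_\xi$ of Lemma 3.4, and choose a rooted spanning tree in each. On $B_\xi$, let $g$ mean $g(\xi)$. For every retained coarse edge $(\xi,\xi')$, choose one lattice edge from $B_\xi$ to $B_{\xi'}$ and call it a *link*. Lattice edges that are neither links nor tree edges are called *weak*.

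Let $I$ be a flow on the weak edges with $\|I\|=\sup_e|I_e|/g<\infty$. We extend it to a flow $\Phi$ of zero divergence on the whole lattice. First put $J$ on the links. Next, for each weak edge from $B_\xi$ to a different set $B_{\xi'}$, return its current through the links of a fixed steep path of bounded length from $\xi'$ to $\xi$. The net outflow from each $B_\xi$ is now zero, so unique currents on its tree cancel the divergence at every vertex. The map $I\mapsto\Phi$ is affine, its linear part is bounded in the weighted norm, and $|\Phi_e|\le C(1+\|I\|)g$.

Put $\eta=\delta^2$. Define $U=u(\xi)$ at the root of $B_\xi$, and extend it by requiring $\partial_eU=\eta\Phi_e$ on tree edges. The affine map
$$I\longmapsto(\eta\,\partial_eU)_{e\text{ weak}}$$
has value $O(\eta)$ at $I=0$ and Lipschitz constant $O(\eta^2)$. It therefore has a fixed point with $\|I\|=O(\eta)$. For this fixed point,
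$$U=u(\xi)+O(\eta g)\ \text{ on }B_\xi,\qquad \Phi_e=J_e+O(\eta g)\ \text{ on links}.$$

Set $c_e=1/\eta$ on tree edges, $c_e=\eta$ on weak edges, and $c_e=\Phi_e/\partial_eU$ on links. By (3.2), the last ratio is well defined and equals $c_v(\xi)+O(\delta)$. For a sufficiently small fixed $\delta$, a positive multiple of $c$ thus belongs to some $\mathcal W(\theta,\Lambda)$.

On every edge we have $c_e\partial_eU=\Phi_e$, which gives the equation in (3.1). The decay of $U$ follows from that of $u$ and $g$. Finally, $U\not\equiv0$ because it agrees with $u$ at the roots. ∎

After a translation we may assume that $U(0)\ne0$. The next lemma passes from the lattice to the periodic grid.

**Lemma 3.6.** *Suppose that (3.1) holds with $a>0$, $U(0)\ne0$ and weights in $\mathcal W(\theta,\Lambda)$. Let $c\in\mathcal W(\theta,\Lambda)$ be any weights on $\mathbb Z_N^d$ that agree with them on the cube $|y|_\infty\le N/4$. Then $\|L_c^\dagger\|_\infty\ge N^a/C$ for large $N$.*

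**Proof.** Let $G=L_c^\dagger(N^d\mathbf 1_{\{0\}})$. Then $L_cG=N^d\mathbf 1_{\{0\}}-1$. By symmetry of $L_c^\dagger$, we have $\|G\|_1\le\|L_c^\dagger\|_\infty$.

We first bound the energy of $G$ away from the origin. Put $\rho(y)=\max\{|y|_\infty,1\}/N$, $w=\rho^{(d+2)/2}$ and $F=wG$. For $e=(y,y')$ and $t=w(y')/w(y)$,
$$\partial_eG\;\overline{\partial_e(w^2G)}=\bigl(\partial_eF+(1-t)F(y)\bigr)\,\overline{\bigl(\partial_eF+(1-t^{-1})F(y)\bigr)},$$
and $|1-t^{\pm1}|\le C/(N\rho(y))$. Also $|\langle L_cG,w^2\bar G\rangle|\le2\|G\|_1$. Multiplying the identity by $c_e$, summing, and taking real parts gives
$$\|\nabla F\|_2^2\le C\|F/\rho\|_2^2+C\|G\|_1.$$
Since $|F|/\rho=|F|^{d/(d+2)}|G|^{2/(d+2)}$, Hölder's inequality gives
$$\|F\|_2\le\|F/\rho\|_2\le\|F\|_{2^*}^{d/(d+2)}\|G\|_1^{2/(d+2)}.$$
Together with (2.1) and Young's inequality, this yields
$$\|\nabla F\|_2+\|F\|_2\le C(1+\|G\|_1). \tag{3.3}$$

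Choose a cutoff $\chi$ with $|\nabla_e\chi|\le C$ that equals $1$ for $|y|_\infty\le N/16$ and vanishes for $|y|_\infty\ge N/8$. Then
$$\langle L_cG,\chi U\rangle=U(0)+o(1),\qquad \sum_ec_e\nabla_eU\,\nabla_e(\chi G)=0.$$
Write $[\,\cdot\,]_e$ for the average over the endpoints of $e$. The discrete product rule gives
$$U(0)+o(1)=N^{-d}\sum_ec_e\nabla_e\chi\,\bigl([U]_e\nabla_eG-[G]_e\nabla_eU\bigr). \tag{3.4}$$

On the edges where $\nabla_e\chi\ne0$, the function $\rho$ is bounded below. So (3.3) bounds the normalized $2$-norms of $G$ and $\nabla G$ there. The corresponding norms of $U$ and $\nabla U$ are $O(N^{-a})$. For $\nabla U$, this follows by testing (3.1) with $\tilde\chi^2\bar U$, where $\tilde\chi$ is a cutoff equal to $1$ on these edges and supported in $N/32\le|y|_\infty\le N/5$. Hence (3.4) gives $|U(0)|/2\le CN^{-a}(1+\|G\|_1)$ for large $N$. ∎

We can now state the main results of this section.

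**Theorem 3.1.** *Let $d\ge3$, $0<\theta<\pi/2$ and $\varepsilon>0$.*

1. *For every $\Lambda$, all $c\in\mathcal W(\theta,\Lambda)$ satisfy $\|L_c^\dagger\|_\infty\le N^{\gamma(\theta)+\varepsilon}$ once $N$ is large enough.*
2. *There is $\Lambda=\Lambda(d,\theta,\varepsilon)$ such that, for every large $N$, some $c\in\mathcal W(\theta,\Lambda)$ and some real admissible $f$ satisfy $\|L_c^\dagger f\|_\infty\ge N^{\gamma(\theta)-\varepsilon}$.*

**Proof.** Part 1 follows from Lemma 3.1. Lemmas 3.5 and 3.6 give the lower bound for the matrix norm. Passing to the real or imaginary part of a maximizing vector, and subtracting its mean, costs only a constant factor. ∎

For example, take $d=3$ and arbitrary $W,T$ for which $W+T$ has weights between $1$ and $\Lambda$. The worst-case exponent over all $\Lambda$ is then $\gamma(\pi/4)=(2-\sqrt2)/4$, whereas the energy estimate gives $1/2$.

**Theorem 3.2.** *Let $d\ge3$ and $0<\theta<\pi/2$. If $0<a<\gamma(\theta)$, then (3.1) has a nonzero solution for some $\Lambda$ and some $c\in\mathcal W(\theta,\Lambda)$. If $a>\gamma(\theta)$, it has no nonzero solution for any such weights.*

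**Proof.** The first assertion is Lemma 3.5. For the second, a nonzero solution would make Lemma 3.6 contradict Lemma 3.1. ∎

The construction also has a consequence for differential equations. For $p\ge2$, a bounded matrix field $\sigma$ is called *$p$-elliptic* [16] if, for some $\lambda>0$,
$$\operatorname{Re}\bigl(z^*\sigma z+(1-2/p)\,z^\top\sigma z\bigr)\ge\lambda|z|^2\qquad(z\in\mathbb C^d).$$

**Corollary 3.1.** *Let $d\ge3$, $p\ge2$ and $q>pd/(d-2)$. There is a bounded, complex symmetric, $p$-elliptic field $\sigma$ for which $\operatorname{div}(\sigma Du)=0$ has a weak solution in $H^1_{\rm loc}(\mathbb R^d)\setminus L^q_{\rm loc}(\mathbb R^d)$.*

**Proof.** Choose $a$ and $\theta$ with $d/q<a<\gamma(\theta)<(d-2)/p$. Extend the fields and the solution of Lemma 3.2 homogeneously from $|\xi|\ge3$ to $\xi\ne0$.

We have $|z^\top\sigma_\pm z|\le z^*\sigma_\pm z$ and $\cos\theta>1-2/p$, so $\sigma$ is $p$-elliptic. The function $u=(\xi_1+i\xi_2)|\xi|^{-1-a}$ lies in $H^1_{\rm loc}$ because $a<(d-2)/2$. It does not lie in $L^q_{\rm loc}$ because $aq>d$. The integral of $|\sigma Du|$ over $|\xi|=r$ is $O(r^{d-2-a})$, which tends to zero with $r$. Hence the equation holds weakly across the origin. ∎

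## 4. Pointwise semi-convergence analysis and preconditioning properties

The P-SHSS iterates are partial sums of a power series. We therefore apply Theorem 3.1 to a family of matrices depending on a complex parameter.

Let $\Omega=\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$. The map $\zeta=\tanh w$ takes the strip $|\operatorname{Im}w|<\pi/2$ conformally onto $\Omega$. With $\tau=\tan\theta$, define
$$L(\zeta)=H+\zeta S/\tau,\qquad \Sigma(\zeta)=\gamma(\operatorname{Im}w).$$
The function $\Sigma$ is smooth and smaller than $(d-2)/2$. Since
$$\operatorname{Im}w=\tfrac12\arg\bigl(1-|\zeta|^2+2i\operatorname{Im}\zeta\bigr), \tag{4.1}$$
the maximum of $\Sigma$ on the circle $|\zeta|=\tan\psi<1$ is $\gamma(\psi)$. It is attained at $\pm i\tan\psi$.

**Lemma 4.1.** *Let $0<\theta<\pi/2$ and $\varepsilon>0$.*

1. *For every $\Lambda$ and every compact subset of $\Omega$, the bound $\|L(\zeta)^\dagger\|_\infty\le N^{\Sigma(\zeta)+\varepsilon}$ holds on that subset for all $c\in\mathcal W(\theta,\Lambda)$ and all large $N$.*
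2. *If $\operatorname{Im}\zeta_0>0$, there is $\Lambda$ such that, for every large $N$, some $c\in\mathcal W(\theta,\Lambda)$ and some admissible $f$ satisfy $\|L(\zeta_0)^\dagger f\|_\infty\ge N^{\Sigma(\zeta_0)-\varepsilon}$.*

**Proof.** Put $h^\pm=(h\pm s/\tau)/2\ge0$. The weights of $(\cosh w)L(\zeta)$ are $e^wh^++e^{-w}h^-$. They lie in the sector of half-angle $|\operatorname{Im}w|$, and their real parts are comparable with $h$, locally uniformly in $w$. Part 1 follows by applying Theorem 3.1 to finitely many angles.

Conversely, let $\zeta_0=\tanh w_0$. Every weight in the sector of half-angle $\operatorname{Im}w_0$ can be written as $e^{w_0}h^++e^{-w_0}h^-$ with $h^\pm\ge0$. Apply this to the weights of Theorem 3.1(2), set $h=h^++h^-$ and $s=\tau(h^+-h^-)$, and rescale by a constant. ∎

**Theorem 4.1.** *Let $d\ge3$, $0<\theta<\pi/4$, $\mu>0$ and $\varepsilon>0$. Run Algorithm 2.1 with $0<\alpha\le N^{-(d-2)/2}$, and put*
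$$E(\mu)=\min_{\theta\le\psi\le\pi/4}\Bigl\{\gamma(\psi)-\mu\log\frac{\tan\psi}{\tan\theta}\Bigr\}.$$
*For every $\Lambda$ and all large $N$, every $c\in\mathcal W(\theta,\Lambda)$ and every admissible $f$ satisfy*
$$\sup_{k\ge\mu\log N}\|x^{(k)}-x_*\|_\infty\le N^{E(\mu)+\varepsilon}.$$
*Conversely, there is $\Lambda=\Lambda(d,\theta,\mu,\varepsilon)$ such that, for every large $N$, this supremum is at least $N^{E(\mu)-\varepsilon}$ for some $c\in\mathcal W(\theta,\Lambda)$ and some admissible $f$.*

**Proof.** On vectors of mean zero, define
$$X(\zeta)=\bigl((1+i\zeta/\tau)\alpha I+L(\zeta)\bigr)^{-1}f=\sum_{j\ge0}a_j\zeta^j.$$
The recurrence in Algorithm 2.1 gives $x^{(j+1)}-x^{(j)}=(i\tau)^ja_j$, and $X(i\tau)=x_*$.

By Lemma 4.1, $\alpha\|L(\zeta)^\dagger\|_\infty\to0$ on compact subsets of $\Omega$. For large $N$, a Neumann series shows that $X$ is analytic near any given such subset. On it, $\|X(\zeta)\|_\infty$ is within a factor $2$ of $\|L(\zeta)^\dagger f\|_\infty$. Both parts of Lemma 4.1 therefore apply to $X$.

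For fixed $0<\psi<\pi/4$ and $\eta>0$, Cauchy's estimate now gives
$$\|a_j\|_\infty\le N^{\gamma(\psi)+\eta}(\tan\psi)^{-j}. \tag{4.2}$$
Summing $\tau^j\|a_j\|_\infty$ over $j\ge k$, with $\theta<\psi<\pi/4$, proves the upper bound.

For the lower bound, let $E_0(\mu)$ be the minimum of the same expression over the larger range $0<\psi\le\pi/4$. This function is finite and concave for $\mu>0$, and hence continuous. There are two cases.

*Case 1: $E_0(\mu)<E(\mu)$.* The minimizing $\psi$ is then smaller than $\theta$. For $k=\lceil\mu\log N\rceil$, (4.2) gives $\|x^{(k)}\|_\infty\le CN^{E_0(\mu)+\eta}$. Since $E_0(\mu)<E(\mu)\le\gamma(\theta)$, the solution in Theorem 3.1(2) can be made much larger than this iterate. The assertion follows.

*Case 2: $E_0(\mu)=E(\mu)$.* We show that some increment with index near $\mu\log N$ is large. The argument is modelled on Ostrowski's overconvergence theorem [20, Chapter 16].

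Fix $\mu'>\mu$ close to $\mu$, and let $\psi_0$ attain $E_0(\mu')$. There is a point $\zeta_0$ in the upper half-plane with $|\zeta_0|=\tan\psi_0$ and $\Sigma(\zeta_0)=\gamma(\psi_0)$ such that
$$\Sigma(\zeta_0e^z)\le\Sigma(\zeta_0)+\mu'\operatorname{Re}z+C_1|z|^2\qquad\text{for small }|z|. \tag{4.3}$$
Indeed, if $\psi_0<\pi/4$, take $\zeta_0=i\tan\psi_0$. If $\psi_0=\pi/4$, then (4.1) shows that $\Sigma$ is constant on the upper unit semicircle. Its radial derivative at $e^{i\phi}$ is $\gamma'(\pi/4)/(2\sin\phi)$. Minimality at the endpoint gives $\mu'\ge\gamma'(\pi/4)/2$, so we can choose $\zeta_0=e^{i\phi}$ where this derivative equals $\mu'$.

Next fix a small $\nu\in(0,\mu'-\mu)$. Choose $\varrho\le1/2$ with $C_1\varrho\le\nu/(2\pi)$, so small that $\zeta_0e^z\in\Omega$ and (4.3) holds for $|z|\le\varrho$. Finally choose $\eta>0$ much smaller than $\nu\varrho$.

Take the system from Lemma 4.1(2), and a grid point $y$ with $|X(\zeta_0)(y)|\ge N^{\Sigma(\zeta_0)-\eta}$. Put $j_0=\mu'\log N$, and define
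$$P(z)=N^{-\Sigma(\zeta_0)}e^{-j_0z}X(\zeta_0e^z)(y),\qquad \beta_j=N^{-\Sigma(\zeta_0)}\zeta_0^{\,j}a_j(y).$$
Using (4.3), and (4.2) on the circle of radius $|\zeta_0|e^{-\eta}$, we obtain
$$|P(0)|\ge N^{-\eta},\qquad |P(z)|\le N^{C_1\varrho^2+\eta}\quad(|z|\le\varrho),\qquad |\beta_j|\le N^\eta e^{\eta j}. \tag{4.4}$$
For $\operatorname{Re}z\le-2\eta$, we have $P(z)=\sum_j\beta_je^{(j-j_0)z}$.

Suppose that $|\beta_j|\le N^{-\nu}$ whenever $|j-j_0|\le\nu\log N$. Let $P_0$ be the sum of the terms with these indices, and let $P_-$ be the sum of the terms with smaller indices. Put $P_+=P-P_0-P_-$. All three functions are analytic on $|z|\le\varrho$, and there $|P_0|\le N^{-\nu/4}$. The coefficient bound in (4.4) gives
$$\begin{aligned}|P_-(z)|&\le N^{-\nu\operatorname{Re}z+O(\eta)}&&\text{if }\operatorname{Re}z\ge-2\eta,\\ |P_+(z)|&\le N^{\nu\operatorname{Re}z+O(\eta)}&&\text{if }\operatorname{Re}z\le-2\eta.\end{aligned}$$
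On the complementary arcs, we use $P=P_-+P_0+P_+$ and (4.4). Thus, on the whole circle $|z|=\varrho$,
$$\log_N|P_\mp(z)|\le C_1\varrho^2-\nu\max\{\pm\operatorname{Re}z,0\}+O(\eta).$$
The mean of $\max\{\pm\operatorname{Re}z,0\}$ over this circle is $\varrho/\pi$. By subharmonicity,
$$|P_\mp(0)|\le N^{-\nu\varrho/(2\pi)+O(\eta)}.$$
For small $\eta$, this contradicts $|P(0)|\ge N^{-\eta}$.

Hence $|\beta_j|>N^{-\nu}$ for some $j$ with $|j-j_0|\le\nu\log N$. This index satisfies $j\ge\mu\log N$, and
$$\|x^{(j+1)}-x^{(j)}\|_\infty\ge N^{\gamma(\psi_0)-\nu}(\tau/\tan\psi_0)^j\ge N^{E_0(\mu')-O(\nu)}.$$
One of the errors at steps $j$ and $j+1$ is at least half of this. Taking $\mu'$ close to $\mu$, and then $\nu$ small, completes the proof. ∎

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let*
$$\mu_*=\min_{\theta<\psi\le\pi/4}\frac{(d-2)\sin^2(\psi/2)}{\log(\tan\psi/\tan\theta)}.$$
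*If $\mu>\mu_*$, the supremum in Theorem 4.1 tends to zero as $N\to\infty$, uniformly for each fixed $\Lambda$. If $\mu<\mu_*$, it tends to infinity for some sequence of systems of fixed contrast.*

**Proof.** We have $E(\mu)<0$ for $\mu>\mu_*$ and $E(\mu)>0$ for $\mu<\mu_*$. ∎

We now ask whether better parameters or Krylov acceleration can remove the logarithm. A *method with $k$ real solves* computes
$$v_j=(H+t_jS)^\dagger f_j,\qquad j=1,\dots,k,$$
and returns a linear combination of $v_1,\dots,v_k$. Here $t_j$ is real with $|t_j|\le\cot\theta$, and $f_j$ is a linear combination of $f$ and the vectors $Hv_l$, $Sv_l$ with $l<j$. The parameters and the complex coefficients may depend on the system in any way.

For $\theta\le\pi/4$, this definition permits solves with every nonzero nonnegative combination of $W=(H-S)/2$ and $T=(H+S)/2$. With zero initial guess, it includes the limiting P-SHSS method with $\alpha=0$ and any $\omega$, both as a solver and as a preconditioner for full or restarted GMRES. It also includes the PMHSS method with preconditioning matrix $W$.

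**Theorem 4.2.** *Let $d\ge3$ and $0<\theta<\pi/2$. There are $\Lambda$ and $\mu_0>0$ with the following property. For every large $N$, there are $c\in\mathcal W(\theta,\Lambda)$ and a real admissible $f$ such that every method with at most $\mu_0\log N$ real solves returns a vector $x$ with $\|x-x_*\|_\infty>1$.*

**Proof.** Put $\theta_1=3\theta/4$, $\tau_1=\tan\theta_1$ and $a=\gamma(\theta/2)$. In this proof, $L(\zeta)$ is formed with $\tau_1$.

*The system.* On $|y|_\infty\le N/4$, use the weights of Lemma 3.5 for $\theta_1$ and $a$. Let $\lambda_1,\dots,\lambda_m$ be equally spaced in $[-1,1]$, where $m=\lceil\log^4N\rceil$. Outside the central cube, choose disjoint cubes $Q_1,\dots,Q_m$ of side $\lfloor N/(8m)\rfloor$. Give the edges of $Q_l$ the weight $1+i\tau_1\lambda_l$, and give all remaining edges the weight $1$.

By Lemma 3.6, some real admissible $f'$ satisfies $\|L_c^\dagger f'\|_\infty\ge N^a/C$. Choose a real admissible $f''$ that equals $1$ on every $Q_l$. One of the two vectors $f=(2f''\pm f')/3$ satisfies
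$$\|x_*\|_\infty\ge N^a/C,\qquad f\ge1/3\ \text{ on every }Q_l. \tag{4.5}$$

On vectors of mean zero, $B=H^\dagger S/\tau_1$ is diagonalizable with eigenvalues in $[-1,1]$. By induction on the number of solves, the output of a method has the form
$$x=r(B)H^\dagger f,\qquad r(\lambda)=\frac{q(\lambda)}{\prod_{j=1}^k(1+\zeta_j\lambda)},\qquad \deg q<k,$$
where $\zeta_j=\tau_1t_j$ and $|\zeta_j|\le\tau_1\cot\theta<1$. Suppose that $k\le\log N$ and $\|x-x_*\|_\infty\le1$.

*A bound for $r$.* As in [21], regions with a constant coefficient ratio supply eigenvectors. Let $\chi_l\ge0$ be a sampled smooth bump of height one, supported in the middle of $Q_l$. Then $S\chi_l=\tau_1\lambda_lH\chi_l$ and $|H\chi_l|\le Cm^2$. Consequently,
$$\langle H\chi_l,x-x_*\rangle=\Bigl(r(\lambda_l)-\frac1{1+i\tau_1\lambda_l}\Bigr)\langle\chi_l,f\rangle,$$
and (4.5) gives $|r(\lambda_l)|\le Cm^2$.

Let $M=\max_{[-1,1]}|r|$. The denominator of $r$ has logarithmic derivative $O(k)$, so it varies by a bounded factor on intervals of length $1/k$. Markov's inequality for $q$ on these intervals gives $|r'|\le Ck^3M$. Since $k^3/m\to0$, it follows that $M\le Cm^2$.

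*A bound for $x$.* Put $\phi(\zeta)=\zeta^{-1}r(-1/\zeta)$. This is a polynomial of degree less than $k$ divided by $\prod_j(\zeta-\zeta_j)$. For any positively oriented contour in $\Omega$ that surrounds the $\zeta_j$, the residue theorem gives
$$x=\frac1{2\pi i}\oint\phi(\zeta)L(\zeta)^\dagger f\,d\zeta. \tag{4.6}$$

Write $\zeta_j=\tanh w_j$. The numbers $w_j$ are real and uniformly bounded. The function
$$\phi(\tanh w)\prod_{j=1}^k\tanh\frac{w-w_j}2$$
is bounded and analytic in the strip $|\operatorname{Im}w|<\pi/2$. Its modulus is at most $M$ on the boundary, and hence throughout the strip.

In (4.6), use the image under $\tanh$ of the boundary of the rectangle $|\operatorname{Re}w|\le R$, $|\operatorname{Im}w|\le\theta/4$. For a sufficiently large fixed $R$, each factor $|\tanh((w-w_j)/2)|$ is at least $\tan(\theta/8)$ on this boundary. Lemma 4.1 now gives, for any fixed $\varepsilon>0$,
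$$\|x\|_\infty\le Cm^2\cot^k(\theta/8)\,N^{\gamma(\theta/4)+\varepsilon}.$$
On the other hand, (4.5) gives $\|x\|_\infty\ge N^{\gamma(\theta/2)}/C-1$. For large $N$, these two bounds are incompatible with $k\le\mu_0\log N$ if
$$0<\mu_0<\min\Bigl\{1,\ \frac{\gamma(\theta/2)-\gamma(\theta/4)}{\log\cot(\theta/8)}\Bigr\}.\qquad∎$$

The order $\log N$ cannot be increased. The damped iteration $x\leftarrow x+\cos^2\theta\,H^\dagger(f-L_cx)$ reduces the energy norm of the error by the factor $\sin\theta$. It therefore reaches any fixed pointwise accuracy with $O(\log N)$ real solves.

## 5. Conclusions

On periodic grids of dimension at least three, a singular complex symmetric Laplacian can be arbitrarily close to a real one in the energy norm and still be unstable in the maximum norm. The worst-case exponent is $(d-2)\sin^2(\theta/2)$. It determines the pointwise convergence curve of the P-SHSS method for $\theta<\pi/4$ and small shifts, and it forces a logarithmic number of solves on the methods of Theorem 4.2.

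These are asymptotic worst-case results. The examples have rough weights whose contrast is fixed but may be large, and they do not cover the two-dimensional tests in [6]. We have not determined the exponent for a prescribed contrast, the endpoint case $a=\gamma(\theta)$ of Theorem 3.2, or the best constant in Theorem 4.2.
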